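\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\tab}{\hspace{.15in}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\Loop}{\textsc{Loop}}
\newcommand{\Coin}{\textsc{Coin}}
\newcommand{\Grow}{\textsc{Grow}}
\newcommand{\Seek}{\textsc{Seek}}
\newcommand{\Test}{\textsc{Test}}
\newcommand{\Ratio}{\textsc{Ratio}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent{\bf #1 }}{\hfill$\Box$\vspace{.1in}}

\begin{document}
\title{Perfect Sampling of the Critical Ising Model in Linear Time\\ in Five or More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a phase transition the usual Markov chain for the Ising model slows down, and the known linear time perfect samplers no longer apply. We show that in dimension $d\ge5$ the transition is no obstacle to linear time. Consider the zero-field ferromagnetic Ising model on any $n$-vertex subgraph of $\Z^d$, with free boundary conditions, at any inverse temperature up to and including the critical one. We give an algorithm that returns an exact sample in an expected number $O(n)$ of arithmetic operations, with a constant that depends only on $d$. The same holds for the corresponding random cluster model with $q=2$. For $d\ge7$ the method also samples any $h$ edges of the free critical random cluster measure on the infinite lattice in expected time $O(h)$.
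\end{abstract}

\section{Introduction}

With their randomness recycler, Fill and Huber~\cite{FH} showed that an exact sampler need not pay for the mixing time of a Markov chain. For the Ising model on a graph of maximum degree $\Delta$ they obtained expected linear time when the inverse temperature satisfies $e^\beta<(1+1/\Delta)^{1/\Delta}$. They also treated the random cluster model at small edge probabilities.

On $\Z^d$, linear time is now known for each fixed $\beta$ below the critical value $\beta_c$~\cite{FGY,AJ,DSS}. These results use exponential decay of correlations. Their constants blow up as $\beta$ approaches $\beta_c$, and they say nothing at $\beta_c$. Yet independence from the mixing time would be worth most there, because single-spin dynamics then loses more than a logarithmic factor. The fastest published sampler we know of that covers $\beta_c$ for $d\ge5$ is approximate and takes about $n^2$ steps~\cite{FGZ}.

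We give a perfect sampler with expected running time $O(n)$ for every $d\ge5$, uniformly in $\beta\le\beta_c$. It applies to every finite subgraph of $\Z^d$, and the couplings may vary from edge to edge within $[0,\beta_c]$. The order of the running time is optimal, since the output has $n$ spins. The range $d\ge5$ is the whole range above the upper critical dimension.

We keep one principle of Fill and Huber's random cluster algorithm. When part of a configuration has been looked at, remove a whole piece of it, so that what remains is the same model on a smaller graph. Our pieces are the loops of the high-temperature expansion. Removing a loop can only decrease correlations, so the classical bounds at $\beta_c$ hold at every step of the algorithm.

The difficulty is to produce a loop with exactly the right probability. That probability is a product of ratios of partition functions, and each ratio depends on other loops. We break this circle with a recursion that dies out. Roughly, loops of length about $k$ have density at most $k^{-d/2}$, and we generate one in time $k^{11/5}$. The total is finite because $11/5<5/2$.

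The result has limits. We assume zero field and free boundary conditions. The condition $\beta\le\beta_c$ is needed for correctness as well as for speed, although the algorithm need not know $\beta_c$. The constants are far too large for practice. We do not show that the algorithm is interruptible, as the randomness recycler is.

Section~\ref{S:ising} gives the sampler and reduces its analysis to that of a procedure for drawing one loop. Section~\ref{S:loop} constructs that procedure. Section~\ref{S:appl} applies it to the infinite lattice, and Section~\ref{S:conc} reviews what remains open.

\section{The Ising Model}\label{S:ising}

Fix $d\ge5$. Let $(V,E)$ be a finite subgraph of the nearest-neighbor lattice $\Z^d$ with $|V|=n$, given by adjacency lists and coordinates. Given couplings $\beta_e\ge0$, we wish to sample $\sigma\in\{-1,1\}^V$ from
$$\pi(\sigma)\propto\exp\Bigl(\sum_{e=\{u,v\}\in E}\beta_e\sigma_u\sigma_v\Bigr).$$
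The corresponding random cluster distribution on sets $\omega\subseteq E$ is
$$\phi(\omega)\propto2^{c(\omega)}\prod_{e\in\omega}p_e\prod_{e\notin\omega}(1-p_e),\qquad p_e=1-e^{-2\beta_e},$$
where $c(\omega)$ is the number of components of $(V,\omega)$. Giving the components independent fair signs turns a sample from $\phi$ into a sample from $\pi$~\cite{Gr}.

We charge one unit of time for a memory access, a uniform draw from $[0,1]$, or an arithmetic operation or elementary function on real numbers. The letter $C$, and all implied constants, depend only on $d$. Distances $|u-v|$ are Euclidean.

\begin{thm}\label{T:main}
Let $d\ge5$, and let $\beta_c$ be the critical inverse temperature of $\Z^d$. If $0\le\beta_e\le\beta_c$ for all $e\in E$, then exact samples from $\pi$ and from $\phi$ can be generated in expected time $O(n)$.
\end{thm}

We first describe the algorithm.

\paragraph{Even subgraphs}
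Give edge $e$ the \emph{weight} $x_e=\tanh\beta_e$, and put $x_c=\tanh\beta_c$. The algorithm will lower weights as it runs. An edge of weight $0$ is regarded as deleted, and $x\setminus F$ denotes $x$ with the edges of $F$ deleted. We say that $x$ \emph{has scale} $m\in[1,\infty]$ if $x_e\le(1-1/m)x_c$ for all $e$. Lowering weights preserves this property.

For $\eta\subseteq E$, let $\partial\eta$ be its set of vertices of odd degree, and let $x^\eta=\prod_{e\in\eta}x_e$. Put
$$Z_x(S)=\sum_{\partial\eta=S}x^\eta,\qquad Z_x=Z_x(\emptyset),\qquad G_x(u,v)=Z_x(\{u\}\sd\{v\})/Z_x.$$
Let $\mu_x$ be the distribution $x^\eta/Z_x$ on \emph{even} sets, those with $\partial\eta=\emptyset$. By the high-temperature expansion, $G_x(u,v)$ is the expectation of $\sigma_u\sigma_v$. By Griffiths' inequality it is nondecreasing in $x$. So the probability that $e=\{u,v\}$ is absent,
\begin{equation}\label{e:q}
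q_x(e):=\frac{Z_{x\setminus e}}{Z_x}=\frac1{1+x_eG_{x\setminus e}(u,v)},
\end{equation}
is nonincreasing in $x$.

For $t\in[0,1]^E$, let $B_t$ contain each edge $e$ independently with probability $t_e$. For all $\eta$ and $\omega$,
\begin{equation}\label{e:sprinkle}
t^\eta\,P(\eta\cup B_t=\omega)={\bf1}\{\eta\subseteq\omega\}\,P(B_t=\omega).
\end{equation}
The set $\omega$ has $2^{|\omega|-n+c(\omega)}$ even subsets. Hence if $\eta$ has law $\mu_x$, then $\eta\cup B_x$ has law $\phi$, as observed in~\cite{GJ}. It therefore suffices to sample from $\mu_x$.

\paragraph{Walks}
Order the edges at each vertex by direction. A \emph{walk} $\gamma$ starts at a vertex and takes $|\gamma|\ge0$ steps. In each step it examines the first undeleted edge at its current vertex, either crosses that edge or stays put, and deletes the edge. A walk records all of these choices. Write $x\setminus\gamma$ for the weights it leaves behind, and put
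$$\rho_x(\gamma)=\frac{Z_{x\setminus\gamma}}{Z_x}\prod_{e\text{ crossed by }\gamma}x_e.$$
This is the backbone weight of~\cite{Ai,AF}. If $\delta$ continues $\gamma$, then $\rho_x(\gamma\delta)=\rho_x(\gamma)\rho_{x\setminus\gamma}(\delta)$. In particular $\rho_x(\gamma)$ is a product over steps. A step examining $e$ contributes $q(e)$, evaluated at the current weights, and a further factor $x_e$ if it crosses.

Fix neighbors $u$ and $v$. A walk from $u$ is \emph{complete} if it is at $v$ after its last step and not before. A set $\eta$ with $\partial\eta=\{u,v\}$ determines a complete walk: cross exactly those examined edges that lie in $\eta$. By parity this walk cannot get stuck before reaching $v$, and the unexamined part of $\eta$ is even. Conversely, a complete walk and an even set of unexamined edges determine $\eta$. Thus
\begin{equation}\label{e:backbone}
G_x(u,v)=\sum_{\gamma\text{ complete}}\rho_x(\gamma).
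\end{equation}

Now add an extra edge from $u$ to $v$ with weight $\kappa\in[0,1]$, and draw an even set of the enlarged graph. The outcome is $\bot$ if the extra edge is absent. Otherwise the outcome is the complete walk determined by the other edges. Then
\begin{equation}\label{e:law}
P(\bot)=\frac1{1+\kappa G_x(u,v)},\qquad P(\gamma)=\frac{\kappa\rho_x(\gamma)}{1+\kappa G_x(u,v)}.
\end{equation}
Given $\bot$, the remaining edges have law $\mu_x$. Given $\gamma$, the unexamined edges have law $\mu_{x\setminus\gamma}$. The next theorem is proved in Section~\ref{S:loop}.

\begin{thm}\label{T:loop}
Let $d\ge5$ and $\theta=3/4$. There are a constant $A$ and a procedure $\Loop(x,u,v,\kappa)$ which, given a finite scale $m$ for $x$ and constant-time access to the weights, returns a sample from~\eqref{e:law}. It begins by returning $\bot$ with probability $1/(1+4A\kappa)$. Given that it does not do so, its expected running time is $O(m^\theta)$. If $d\ge7$, the same holds with $\theta=0$, and $m=\infty$ is allowed, with $m^\theta$ read as $1$.
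\end{thm}

\paragraph{The sampler}
We lower the weights to $0$ in stages. Let $x^{(j)}=(1-2^{-j})x$, and define $\kappa_{e,j}$ by
$$x^{(j)}_e=\frac{x^{(j-1)}_e+\kappa_{e,j}}{1+x^{(j-1)}_e\kappa_{e,j}}.$$
Then $\kappa_{e,j}\le\min(1,C2^{-j})$. During stage $j$ the weights have scale $2^j$.

\begin{center}
\begin{tabular}{|l|}
\hline
{\bf Sampler for Even Subgraphs}\\[4pt]
{\bf Set} $\eta\leftarrow\emptyset$\\
{\bf For} $j=\ldots,3,2,1$\\
\tab{\bf For} each edge $e=\{u,v\}$ in turn, unless it has been deleted\\
\tab\tab{\bf Lower} the weight of $e$ from $x^{(j)}_e$ to $x^{(j-1)}_e$\\
\tab\tab{\bf Draw} $\gamma\leftarrow\Loop(\text{current weights},u,v,\kappa_{e,j})$, using scale $2^j$\\
\tab\tab{\bf If} $\gamma\ne\bot$\\
\tab\tab\tab{\bf Set} $\eta\leftarrow\eta\sd\{e\}\sd\{\text{edges crossed by }\gamma\}$\\
\tab\tab\tab{\bf Delete} all edges examined by $\gamma$\\
{\bf Return} $\eta$\\
\hline
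\end{tabular}
\end{center}

There are infinitely many stages, but only finitely many calls get past the first step of \Loop. We generate these calls in advance and skip the others.

\medskip
\begin{proof}[Proof of Theorem~\ref{T:main}]
Call $(e,j)$ \emph{active} if its call gets past the first step. The pairs are active independently, with probabilities $4A\kappa_{e,j}/(1+4A\kappa_{e,j})\le C2^{-j}$.

For each edge, the active pairs can be generated in constant expected time. Draw a Poisson$(C)$ number of labels, each equal to $j$ with probability $2^{-j}$. Keep a label $j$ with probability $\ln(1+4A\kappa_{e,j})/(C2^{-j})$, and declare $j$ active if some copy is kept. Then sort the active pairs into buckets by $j$. The current weight of any edge is determined by the current pair and one mark recording deletion. By Theorem~\ref{T:loop}, the total expected time is at most
$$Cn+C|E|\sum_{j\ge1}2^{-j}2^{3j/4}=O(n).$$

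For correctness, consider two parallel edges of weights $x'$ and $\kappa$. Using an even number of them has total weight $1+x'\kappa$, and using an odd number has total weight $x'+\kappa$. Modulo $2$ they therefore act as one edge of weight $(x'+\kappa)/(1+x'\kappa)$. So each iteration splits an extra edge off $e$ and samples its outcome from~\eqref{e:law}. It leaves the task of sampling from $\mu$ at the new weights.

By induction on the number of remaining iterations, the algorithm started at stage $J$ returns a sample from $\mu_{x^{(J)}}$. The full algorithm agrees with that one unless some pair with $j>J$ is active, which has probability at most $Cn2^{-J}$. Letting $J\to\infty$ shows that the output has law $\mu_x$. Passing to $\phi$ and $\pi$ takes $O(n)$ further time.
\end{proof}

\subsection{Markov chain approaches}

Jerrum and Sinclair~\cite{JS} and Randall and Wilson~\cite{RW} gave polynomial time approximate counting and sampling for all ferromagnets. Guo and Jerrum~\cite{GuJ} proved that random cluster dynamics with $q=2$ mixes in polynomial time. With coupling from the past~\cite{PW}, this yields a polynomial time perfect sampler. Feng, Guo, and Zhang~\cite{FGZ} recently reduced the time for approximate sampling to $\widetilde O(n^2)$ at any fixed temperature.

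Single-spin dynamics is slow at $\beta_c$. Using the magnetization as a test function shows that its relaxation time is at least a constant times $\sum_{u,v}G_x(u,v)$ steps. On boxes this is superlinear, since the critical susceptibility is infinite~\cite{Si}. Polynomial upper bounds for $d\ge5$ are due to Bauerschmidt and Dagallier~\cite{BD}.

The closest earlier result is by Miao~\cite{Mi}, who also avoids slowing down by working with loops. His sampler is approximate and takes time $O(n\log^3(n/\varepsilon))$ on graphs of bounded degree $\Delta$ when $(\Delta-1)\tanh\beta\le1$. This is the critical point of the regular tree. For $\Delta=2d$ it lies strictly below the critical point of $\Z^d$~\cite{Fi}. The recent exact local samplers of~\cite{CI} need coupling independence, which fails at $\beta_c$ because the susceptibility is infinite.

\section{The Loop Sampler}\label{S:loop}

We construct \Loop\ together with a procedure $\Coin(x,e)$, which returns $1$ with probability $q_x(e)$ and $0$ otherwise. Each call is passed a scale for its weights. The two procedures call each other, so that, as in the method of Anand and Jerrum~\cite{AJ}, the main task is to make the recursion subcritical. Until the final proof we assume that every subcall to \Loop\ or \Coin\ returns a fresh answer with the correct law.

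The \emph{loop load} of a computation is the sum of $m^\theta$ over the calls to \Loop\ that it makes directly, where $m$ is the scale passed. The \emph{coin load} is the same sum for \Coin. The \emph{work} is the time spent outside these calls, with unit cost for reading a weight.

\subsection{Bounds on walks}

We use three classical facts about the two-point function $G_\beta(z)$ between $0$ and $z$ in the uniform model on $\Z^d$, with free boundary conditions.
\begin{itemize}
\item For $\beta\le\beta_c$, $G_\beta(z)\le C(1+|z|^2)^{1-d/2}$. This is the infrared bound~\cite{FSS}; for the pointwise form see~\cite[Section~5]{AD}.
\item For $d\ge5$ and $\beta<\beta_c$, $\sum_zG_\beta(z)\le C/(\beta_c-\beta)$~\cite{Ai}.
\item $G_\beta(z)\le G_\beta(z')$ whenever $\|z\|_\infty\ge d\|z'\|_\infty$~\cite{MM}.
\end{itemize}
The last two give $G_\beta(z)\le C(\beta_c-\beta)^{-1}(1+|z|^2)^{-d/2}$. Put
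$$g_m(r)=r^{-d/2}\min(r,m),$$
a decreasing function of $r>0$. By Griffiths' inequality, any weights $x$ of scale $m$ satisfy
\begin{equation}\label{e:G}
G_x(z,z')\le Cg_m(1+|z-z'|^2),\qquad\sum_{z'}G_x(z,z')\le Cm.
\end{equation}

The \emph{span} of a walk $\gamma$ from $z$ to $z'$ is $s(\gamma)=1+|\gamma|+|z-z'|^2$.

\begin{lem}\label{L:walk}
Let $x$ have scale $m$, let $\ell\ge1$ and $r>0$, and fix $z$ and $z'$. The total of $\rho_x(\gamma)$ is at most
\begin{enumerate}
\item[(a)] $C\ell$, over walks from $z$ with $|\gamma|<\ell$;
\item[(b)] $Cg_m(r)$, over walks from $z$ to $z'$ with $s(\gamma)\ge r$;
\item[(c)] $C\ell r^{-d/2}$, over walks from $z$ to $z'$ with $s(\gamma)\ge r$ and $|\gamma|<\ell$.
\end{enumerate}
\end{lem}

\begin{proof}
A walk from $z$ to $z'$, together with an even set of unexamined edges, gives a set $\eta$ with $\partial\eta=\{z\}\sd\{z'\}$. The walk is an initial segment of the walk from $z$ that crosses exactly the examined edges lying in $\eta$. At most $2d+1$ such segments end at $z'$, because each step taken from $z'$ deletes an edge there. Hence
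\begin{equation}\label{e:all}
\sum_{\gamma:z\to z'}\rho_x(\gamma)\le(2d+1)\,G_x(z,z').
\end{equation}

For $\ell\ge2$, the weights $y=(1-1/\ell)x$ have scale $\ell$. Since $q$ is nonincreasing in the weights,
\begin{equation}\label{e:cool}
\rho_x(\gamma)\le(1-1/\ell)^{-|\gamma|}\rho_y(\gamma)\le4\rho_y(\gamma)\qquad\text{if }|\gamma|<\ell.
\end{equation}
We may assume $\ell\ge2$. Then (a) follows from \eqref{e:G}--\eqref{e:cool}, and (c) follows from~\eqref{e:cool} and (b) applied to $y$.

For (b), first let $m$ be finite, and put $\psi(z)=g_m(1+|z|^2)$. A walk can be cut into $d+1$ consecutive, possibly empty, pieces in at least $|\gamma|^d/d!$ ways. Sum over the pieces from last to first, using~\eqref{e:all} and~\eqref{e:G} at the current weights. This gives
$$\sum_{\gamma:z\to z'}|\gamma|^d\rho_x(\gamma)\le C\|\psi^{*(d+1)}\|_\infty\le C\Bigl(\sum_z\psi(z)^{1+1/d}\Bigr)^d\le Cm^{d/2+1}.$$
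The second inequality is Young's. For the third, the terms with $|z|^2\le m$ and those with $|z|^2>m$ each sum to $O(m^{1/2+1/d})$. So the walks with $|\gamma|\ge t$ have total weight at most $Ct^{-d}m^{d/2+1}$. This is at most $Cg_m(t)$ when $t\ge m$.

Now let $1\le t<m$, allowing $m=\infty$. For each $\ell=2t,4t,\ldots$, apply~\eqref{e:cool} and the preceding bound at scale $\ell$ to the walks with $\ell/2\le|\gamma|<\ell$. They contribute at most $C\ell^{1-d/2}$, and the sum over $\ell$ is again at most $Cg_m(t)$.

Finally, if $1+|z-z'|^2\ge r/2$, then (b) follows from~\eqref{e:all} and~\eqref{e:G}. Otherwise $|\gamma|\ge r/2>1$, and we take $t=r/2$.
\end{proof}

\subsection{Two sampling tools}

A procedure \emph{samples} a measure $P$ of total mass $|P|\le1$ if it returns each $\zeta$ with probability $P(\zeta)$ and otherwise fails.

We use Huber's linear Bernoulli factory~\cite{Hu}. Given $c>1$ and independent coins of unknown bias $p$ with $cp\le1/2$, it produces a coin of bias $cp$. It uses $O(c)$ coins and operations in expectation. Factories were combined with regeneration in~\cite{LDL}, and part (b) below is in that spirit.

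\begin{lem}\label{L:tools}
(a) Suppose we can sample $P$, and $c>0$ satisfies $c|P|\le1/2$. Then we can sample $cP$ with $O(1+c)$ expected calls.

(b) Suppose a killed Markov chain has expected lifetime at most an integer $\tau$ from every state. Let $U(\zeta)$ be its expected number of visits to $\zeta$ from a given start. Then we can sample $U/(8\tau)$ by simulating $O(\tau)$ steps in expectation.
\end{lem}

\begin{proof}
(a) If $c\le1$, discard the output with probability $1-c$. Otherwise use the factory to flip a coin of bias $c|P|$. On heads, call the procedure until it succeeds. This last part uses $c$ calls in expectation.

(b) Let $Q$ be the transition kernel and $N=4\tau$. By Markov's inequality, $Q^N(\zeta,\cdot)$ has mass at most $1/4$ for every $\zeta$. From the current state $\zeta$, flip a fair coin. On heads, run a uniform number $t\in\{0,\ldots,N-1\}$ of steps and return the state reached, failing if the chain was killed. On tails, use (a) to sample a new state from $2Q^N(\zeta,\cdot)$, failing if that fails, and repeat. The output measure is
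$$\sum_{i\ge0}\Bigl(\frac12\cdot2Q^N\Bigr)^i\frac1{2N}\sum_{t<N}Q^t=\frac1{8\tau}\sum_{t\ge0}Q^t,$$
and the expected number of rounds is at most $2$.
\end{proof}

\subsection{Comparing two sets of weights}

Let $y\le x$ be weights, and let $\gamma$ be a complete walk for $x$. Let $\eta$ consist of the edges crossed by $\gamma$ and a sample from $\mu_{x\setminus\gamma}$. Let $\eta'$ be an independent sample from $\mu_y$. Form a set $\xi$ containing $\eta'$ by adding each other edge $e$ independently, with probability $y_e/x_e$ if $e\in\eta$ and $x_ey_e$ if not. The following is a form of the switching lemma of~\cite{GHS,Ai}.

\begin{lem}\label{L:switch}
For every vertex $z$,
$$\sum_{\gamma\text{ complete}}\rho_x(\gamma)\,P(u\leftrightarrow z\text{ in }\xi\mid\gamma)=G_y(u,z)\,G_x(z,v).$$
\end{lem}

\begin{proof}
Ignore edges with $x_e=0$. Multiplied by $Z_xZ_y$, the left side is
$$\sum_{\partial\eta=\{u,v\},\ \partial\eta'=\emptyset}x^\eta y^{\eta'}P(u\leftrightarrow z\text{ in }\xi\mid\eta,\eta').$$
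Put $D=\eta\sd\eta'$. Let $t_e=y_e/x_e$ for $e\in D$, and $t_e=x_ey_e$ otherwise. Then $x^\eta y^{\eta'}=x^Dt^{\eta'}$, and $\xi$ has the law of $\eta'\cup B_t$.

A set $\omega$ that connects $u$ to $z$ has as many subsets with boundary $\{u\}\sd\{z\}$ as even subsets. Any other $\omega$ has none. So for fixed $D$, identity~\eqref{e:sprinkle} shows that the sum over even $\eta'$ equals $x^DZ_t(\{u\}\sd\{z\})$. Undoing the substitution gives $Z_y(\{u\}\sd\{z\})\,Z_x(\{z\}\sd\{v\})$.
\end{proof}

The procedure $\Test(x,y,\gamma)$ explores the component of $u$ in $\xi$ and reports whether it contains $v$. It reveals $\eta$ and $\eta'$ only as needed, keeping separate weights for each. To learn whether an undeleted edge $e=\{a,b\}$ is present in a sample with current weights $x'$, it calls $\Loop(x'\setminus e,a,b,x'_e)$. It records the answer, then deletes $e$ and any edges the returned walk examined. By the remark after~\eqref{e:law}, the unrevealed edges again have law $\mu$ at the current weights. We call this \emph{lazy revealing}. It takes at most $4d$ calls to \Loop\ for each vertex of the component.

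For $0<\lambda\le1$ and $e=\{u,v\}$, the procedure $\Ratio(x,\lambda,e)$ calls $\Loop(x\setminus e,u,v,x_e)$. If the answer is $\bot$, it returns $1$. If the answer is a walk $\gamma$, it returns $1$ exactly when a coin of bias $\lambda$ shows heads and $\Test(x\setminus e,\lambda x\setminus e,\gamma)$ finds $v$. By Lemma~\ref{L:switch} with $z=v$, and~\eqref{e:q}, it returns $1$ with probability
$$\frac{1+\lambda x_eG_{\lambda x\setminus e}(u,v)}{1+x_eG_{x\setminus e}(u,v)}=\frac{q_x(e)}{q_{\lambda x}(e)}.$$
By Lemma~\ref{L:switch} and~\eqref{e:G}, its expected number of calls to \Loop\ is at most
$$1+C\sum_z(1+|z|)^{4-2d}\le C,$$
since $d\ge5$. These calls use the scale of $x$.

\subsection{Growing a walk}

Fix weights $x$ of scale $m$, neighbors $u$ and $v$, and a power of two $k$. Our aim is to generate complete walks with $k\le|\gamma|<2k$, which we call \emph{goals}.

Consider the tree of walks from $u$ that have fewer than $2k$ steps and do not continue after reaching $v$. Below each goal attach an infinite chain of \emph{idle} nodes, each carrying the same walk as the goal. Write $|\nu|$ for the depth of a node $\nu$. Let $T(\nu,\ell)$ be the set of descendants $\nu'$ of $\nu$ with $0\le|\nu'|-|\nu|<\ell$.

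To steer walks toward $v$ we reweight them. If $\nu$ carries a walk $\gamma$ ending at $z$, put
$$r(\nu)=\min\bigl(k,\ 1+(k-|\gamma|)_++|z-v|^2\bigr),\qquad w_x(\nu)=\rho_x(\gamma)f(r(\nu)),$$
where
$$f(r)=r^{1-d/2}\min(1,m/r)^\theta.$$
The root has weight $f(k)$. A goal $\gamma$ and its idle nodes have weight $\rho_x(\gamma)$. The function $f$ is decreasing, $f\ge g_m$, and $r^{d/2-1/4}f(r)$ is nondecreasing. Consequently
\begin{equation}\label{e:fsum}
\sum_{z:\,1+|z|^2\le r}f(1+|z|^2)\le Cr^{d/2}f(r).
\end{equation}

When $x$ is multiplied by a factor in $(0,1]$, we keep the same tree and the same $f$. The next lemma applies to those weights too, since they also have scale $m$.

\begin{lem}\label{L:tree}
There is an integer $A\ge2$, depending only on $d$, such that for every node $\nu$ and integer $\ell\ge1$,
$$\sum_{\nu'\in T(\nu,\ell)}w_x(\nu')\le\frac{A\ell}2\,w_x(\nu).$$
\end{lem}

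\begin{proof}
If $\nu$ is a goal or idle, the sum is $\ell w_x(\nu)$. Otherwise let $\nu$ carry $\gamma$, and let $r=r(\nu)$. A descendant $\nu'$ carries a walk $\gamma\delta$ with some endpoint $z'$, and has weight $\rho_x(\gamma)\rho_{x\setminus\gamma}(\delta)f(r')$, where $r'=r(\nu')$. The triangle inequality gives
\begin{equation}\label{e:tri}
r\le2s(\delta)+2r'.
\end{equation}
We divide by $\rho_x(\gamma)$ and apply Lemma~\ref{L:walk} to $x\setminus\gamma$.

Non-idle descendants with $r'\ge r/4$ have $f(r')\le Cf(r)$. By part (a) they contribute at most $C\ell f(r)$.

Non-idle descendants with $r'<r/4$ have $s(\delta)\ge r/4$ by~\eqref{e:tri}. They also have $r'<k$, so that $1+|z'-v|^2\le r'<r$. By part (c) and~\eqref{e:fsum} they contribute at most $C\ell r^{-d/2}\cdot r^{d/2}f(r)$.

Each goal accounts for at most $\ell$ idle nodes. It has $r'=1$, so $s(\delta)\ge r/4$ by~\eqref{e:tri}. By part (b) the idle nodes contribute at most $C\ell g_m(r)\le C\ell f(r)$.
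\end{proof}

We now sample from these weights. The method is a walk that extends and backtracks on a tree, as in~\cite{BS,SJ,RS}. Used one edge at a time, it would make order $\ell^2$ expensive subcalls. We instead run it on long segments at slightly lower weights, where subcalls are cheaper, and correct only the walk that it returns. This correction is a form of delayed acceptance~\cite{CF}.

The construction uses a large power of two $L$, depending only on $d$, and a threshold $\ell_0\ge L$ chosen later. Constants written $C_0$ may depend on $\ell_0$. Constants written $C$ do not.

\begin{lem}\label{L:grow}
For each power of two $\ell$ there is a procedure $\Grow(x,\nu,\ell)$ that returns each $\nu'\in T(\nu,\ell)$ with probability
$$\frac{w_x(\nu')}{A\ell\,w_x(\nu)}$$
and otherwise fails. Suppose it is passed a scale $m'$ for $x$. Its expected loop load is $0$ if $\ell\le\ell_0$, and is always at most $C(\ell m'^{\,\theta}+\ell^{11/5})$. Its expected coin load and work are at most $C_0(m'^{\,\theta}+\ell^{11/5})$.
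\end{lem}

\begin{proof}
By Lemma~\ref{L:tree} the desired measure has mass at most $1/2$. So by Lemma~\ref{L:tools}(a) it is enough to sample a known constant multiple of it. Let $\nu$ carry $\gamma$.

\emph{Small $\ell$.} Suppose $\ell\le\ell_0$. Choose each of the fewer than $2^\ell$ nodes $\nu'\in T(\nu,\ell)$ with probability $2^{-\ell}$, and let the chosen node carry $\gamma\delta$. Accept with probability $\rho_{x\setminus\gamma}(\delta)$, using one call to \Coin\ for each examined edge and an ordinary coin for each crossed edge. Accept again with probability $f(r(\nu'))/(C_0f(r(\nu)))$, which is at most $1$ by~\eqref{e:tri}. Then rescale. This uses at most $C_0$ expected calls to \Coin.

\emph{Large $\ell$.} Suppose $\ell>\ell_0$. Put $\lambda=1-1/\ell$, $y=\lambda x$, and $b=\ell/L$. For $1\le i\le L$, let \emph{block} $i$ consist of the descendants $\nu'$ of $\nu$ with $(i-1)b\le|\nu'|-|\nu|<ib$.

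A \emph{list} is a sequence $\zeta=(\nu_1,\ldots,\nu_i)$, $0\le i\le L$, in which $\nu_j$ lies in block $j$ and descends from $\nu_{j-1}$. Here $\nu_0=\nu$. Lists form a finite tree of depth at most $L$. Give them the weights
$$W(\zeta)=b^{-i}\,w_y(\nu_i)/w_y(\nu).$$
A node $\nu'$ of block $i$ is the last entry of exactly $b^{i-1}$ lists, whose total weight is $w_y(\nu')/(b\,w_y(\nu))$. Count the extensions of a fixed list $\zeta$ in the same way. By Lemma~\ref{L:tree}, $\zeta$ and its extensions have total weight at most $(1+AL/2)W(\zeta)\le AL\,W(\zeta)$.

Let $\alpha=1/(4A)$. Run the following chain from the empty list.

\begin{center}
\begin{tabular}{|l|}
\hline
{\bf One Step from the List} $(\nu_1,\ldots,\nu_i)$\\[4pt]
{\bf With probability} $1/2$, if $i<L$\\
\tab{\bf Call} $\Grow(y,\nu_i,2b)$, using scale $\ell$\\
\tab{\bf If} it returns a node of block $i+1$, append that node\\
{\bf With probability} $\alpha$, if $i\ge1$, remove the last entry\\
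{\bf With probability} $\alpha/L$, if $i=0$, kill the chain\\
{\bf Otherwise} keep the list\\
\hline
\end{tabular}
\end{center}

The chain moves from $\zeta$ to a child $\zeta'$ with probability $\alpha W(\zeta')/W(\zeta)$, and back with probability $\alpha$. It visits the empty list $L/\alpha$ times in expectation. It is killed only there, so it crosses each edge of the tree equally often in the two directions. Hence its expected number of visits to $\zeta$ is $(L/\alpha)W(\zeta)$.

The same argument shows that the expected time to pass from any list to its parent is at most $AL/\alpha$. The expected lifetime from the empty list is at most $AL^2/\alpha$. So from every state the expected lifetime is at most $\tau=8A^2L^2$.

Apply Lemma~\ref{L:tools}(b) and take the last entry of the resulting list, failing if the list is empty. We obtain each $\nu'\in T(\nu,\ell)$ with probability
$$\frac1{8\tau}\cdot\frac L\alpha\cdot\frac{w_y(\nu')}{b\,w_y(\nu)}=\frac{w_y(\nu')}{16A\ell\,w_y(\nu)}.$$

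It remains to pass from $y$ to $x$. Let $\nu'$ carry $\gamma\delta$, and let $\delta$ cross $c<\ell$ edges. Then $\rho_{x\setminus\gamma}(\delta)/\rho_{y\setminus\gamma}(\delta)$ equals $\lambda^{-c}$ times a product of $|\delta|$ ratios $q_{x'}(e)/q_{\lambda x'}(e)$, one for each step, where $x'$ denotes the weights current at that step. Accept $\nu'$ if a coin of bias $\lambda^{-c}/3\le1$ shows heads and the $|\delta|$ corresponding calls to \Ratio\ all return $1$. This samples $1/48$ times the desired measure, and we rescale.

\emph{Cost.} In expectation, the large case makes at most $C\ell$ calls to \Loop\ at scale $m'$, through \Ratio. It also makes at most $CL^2$ calls to $\Grow(y,\cdot,2\ell/L)$ at scale $\ell$, where this constant $C$ does not depend on $L$. Fix $L$ so that $CL^2\le(L/2)^{11/5}$. The rest of the work, including saving and restoring lists, is then $O(\ell)$.

Put $\ell_i=\ell(2/L)^i$. At level $i$ of the recursion there are at most $(\ell/\ell_i)^{11/5}$ calls to \Grow\ in expectation. For $i\ge1$ they have scale $\ell_{i-1}$. The expected loop load is therefore at most
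$$C\ell m'^{\,\theta}+C\sum_{i\ge1:\ \ell_i>\ell_0}(\ell/\ell_i)^{11/5}\,\ell_i\,\ell_{i-1}^\theta\le C(\ell m'^{\,\theta}+\ell^{11/5}),$$
because $1+\theta<11/5$. The bound on the work follows in the same way. Calls to \Coin\ come only from the small case. This is reached at most $\ell^{11/5}$ times in expectation, at a scale of at most $L\ell_0$ unless $\ell\le\ell_0$.
\end{proof}

\subsection{Closing the recursion}

For a power of two $K$, define $\Seek(x,u,v,K)$ as follows, where $x$ has scale $m$.

Choose a power of two $k\ge1$ with probability $1/(2k)$, and keep it with probability $kf(k)\le1$. Fail if it is not kept or if $k<K$. Otherwise call $\Grow(x,\text{root},4k)$ on the tree for $k$. If this returns a node of depth at least $2k$, return the goal that it carries. Otherwise fail.

Each goal has exactly $2k$ idle nodes with depths in $[2k,4k)$. So \Seek\ returns each complete walk $\gamma$ with $|\gamma|\ge K$ with probability
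\begin{equation}\label{e:seek}
\frac{f(k)}2\cdot\frac{2k\,\rho_x(\gamma)}{4Ak\,f(k)}=\frac{\rho_x(\gamma)}{4A}.
\end{equation}

To bound its cost, note that
\begin{equation}\label{e:sum}
f(k)\,k\le k^{-1/2},\qquad f(k)\,k^{11/5}\le m^\theta k^{-1/20}.
\end{equation}
For $d\ge5$ and $\theta=3/4$ the second bound holds because $f(k)\le k^{-3/2}(m/k)^{3/4}$. For $d\ge7$ and $\theta=0$ it holds because $f(k)\le k^{-5/2}$. Summing Lemma~\ref{L:grow} over $k$ shows that \Seek\ has
\begin{equation}\label{e:loads}
\text{expected loop load}\le Cm^\theta\max(K,\ell_0)^{-1/20},\qquad
\text{expected coin load}\le C_0m^\theta K^{-1/20},
\end{equation}
and expected work at most $C_0m^\theta$.

Both of our main procedures are Bernoulli races in the sense of~\cite{DHKN}. In \Coin, $K$ is a large constant, and $G_y(u,v)$ is computed by exhaustive enumeration in constant time. All subcalls shown use the scale of $x$.

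\begin{center}
\begin{tabular}{|l|}
\hline
$\Loop(x,u,v,\kappa)$\\[4pt]
{\bf Repeat}\\
\tab{\bf With probability} $1/(1+4A\kappa)$, return $\bot$\\
\tab{\bf If} $\Seek(x,u,v,1)$ gives a walk, return it\\
\hline
$\Coin(x,e)$, where $e=\{u,v\}$\\[4pt]
{\bf Let} $y$ be $x\setminus e$ restricted to the edges with both ends within distance $K$ of $u$\\
{\bf Repeat}\\
\tab{\bf Choose} (i), (ii), or (iii) with probabilities proportional to $1$, $x_eG_y(u,v)$, $4Ax_e$\\
\tab\tab(i) Return $1$\\
\tab\tab(ii) Return $0$\\
\tab\tab(iii) If $\Seek(x\setminus e,u,v,K)$ gives a walk $\gamma$\\
\tab\tab\tab\tab and $\Test(x\setminus e,y,\gamma)$ does not find $v$, return $0$\\
\hline
\end{tabular}
\end{center}

\begin{proof}[Proof of Theorem~\ref{T:loop}]
\emph{Correctness of one call.} By~\eqref{e:seek}, a round of \Loop\ returns $\bot$ and $\gamma$ with probabilities in the ratio $1:\kappa\rho_x(\gamma)$. With~\eqref{e:backbone}, this gives~\eqref{e:law}.

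For \Coin, write $x'=x\setminus e$. A complete walk with $|\gamma|<K$ crosses only edges on which $y=x'$. These edges all belong to $\xi$, so \Test\ would surely find $v$. By~\eqref{e:backbone} and Lemma~\ref{L:switch},
$$\sum_{\gamma\text{ complete},\ |\gamma|\ge K}\rho_{x'}(\gamma)\,P(u\not\leftrightarrow v\text{ in }\xi\mid\gamma)=G_{x'}(u,v)-G_y(u,v).$$
So a round returns $1$ and $0$ with probabilities in the ratio $1:x_eG_{x'}(u,v)$, as~\eqref{e:q} requires.

\emph{Subcalls of one call.} Each procedure calls \Seek\ at most $4A$ times in expectation. For \Coin\ we must also count the calls to \Loop\ made by \Test. By~\eqref{e:seek}, their expected number is at most
$$4d\sum_z\ \sum_{\gamma\text{ complete},\ |\gamma|\ge K}\rho_{x'}(\gamma)\,P(u\leftrightarrow z\text{ in }\xi\mid\gamma).$$
Bound the inner sum once by Lemma~\ref{L:walk}(b), and once by Lemma~\ref{L:switch} and~\eqref{e:G}. Splitting at $|z|=K^{1/4}$, we find that the total is at most
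$$C\sum_z\min\bigl(K^{1-d/2},(1+|z|)^{4-2d}\bigr)\le CK^{1-d/4}\le CK^{-1/4}.$$

Give a call to \Loop\ at scale $m$ the \emph{size} $m^\theta$, and a call to \Coin\ the size $\varepsilon m^\theta$, where $\varepsilon\le1$. By~\eqref{e:loads}, the expected total size of the direct subcalls is at most
$$(C\ell_0^{-1/20}+\varepsilon C_0)\,m^\theta\quad\text{for \Loop},\qquad C_0K^{-1/20}m^\theta\quad\text{for \Coin}.$$
Neither $C$ nor $C_0$ depends on $K$ or $\varepsilon$. Choose first $\ell_0$, then $\varepsilon$, and then $K$, so that these bounds are at most $m^\theta/2$ and $\varepsilon m^\theta/2$ respectively. All three choices depend only on $d$. Now the direct subcalls of any call have expected total size at most half its own size. Its expected work is at most a constant times its size.

\emph{The full recursion.} Consider the modified algorithm in which calls to \Loop\ or \Coin\ at recursion depth $J$ are answered by an oracle with the correct law. By backward induction on depth, every call in it terminates almost surely with the correct law. The bounds above therefore apply at every depth. Starting from a call at scale $m$, the expected total size at depth $i\le J$ is at most $2^{-i}m^\theta$.

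Every call has size at least $\varepsilon$. So the oracle is used with probability at most $2^{-J}m^\theta/\varepsilon$. When it is not used, the modified algorithm coincides with the true one. Letting $J\to\infty$ shows that the true algorithm terminates almost surely and has the correct law. It also shows that the bound $2^{-i}m^\theta$ holds for the true algorithm at every depth $i$.

\emph{Reading the weights.} A call passes on its own weights, changed by a scalar factor, a restriction to a ball, and the deletion of some edges. At any time it maintains a bounded number of sets of deleted edges: the current walk in \Grow, and the revealed edges in \Test. Store at each edge a list of the sets that contain it, and clear these entries on return. A weight can then be read at depth $i$ in time $O(i+1)$. The cost of recording a returned walk is charged to the call that produced it. Hence the expected running time is
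$$O\Bigl(m^\theta\sum_{i\ge0}(i+1)2^{-i}\Bigr)=O(m^\theta).$$
Conditioning on passing the first step of \Loop\ adds at most one call to \Seek, which changes only the constant.
\end{proof}

\section{Applications}\label{S:appl}

For $d\ge7$, Theorem~\ref{T:loop} needs no scale. The stages of Section~\ref{S:ising} can then be dropped, and a sample can be revealed one edge at a time.

\paragraph{The random cluster model on the infinite lattice}
Let $\phi_\beta$ be the free random cluster measure on $\Z^d$ with $q=2$ and $p=1-e^{-2\beta}$. It is the limit of the measures $\phi$ on boxes~\cite{Gr}. Here we assume that memory can be addressed by lattice edges.

\begin{thm}\label{T:local}
Let $d\ge7$ and $0\le\beta\le\beta_c$. The states of any $h$ edges under $\phi_\beta$ can be sampled exactly in expected time $O(h)$. The edges may be chosen adaptively. The same holds for $\phi$ on any finite subgraph with couplings in $[0,\beta_c]$, regardless of its size.
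\end{thm}

\begin{proof}
On a finite graph, use lazy revealing to decide whether a queried edge $e$ lies in a sample $\eta$ from $\mu_x$. If it does not, declare it open with probability $x_e$. This reveals $\eta\cup B_x$, which has law $\phi$. Each query makes at most one call to \Loop, and this takes constant expected time by Theorem~\ref{T:loop} with $\theta=0$.

Now run the same algorithm on $\Z^d$. In time $t$ it examines only edges within distance $Ct$ of the queried edges. Its expected time on a box is $O(h)$, uniformly in the box. So with probability tending to $1$ as the box grows, the run on the box never sees the boundary and coincides with the run on $\Z^d$. The latter therefore terminates almost surely and has the limiting law. By Fatou's lemma it satisfies the same time bound.
\end{proof}

\paragraph{Critical spins in a window}
For $\beta\le\beta_c$ the measure $\phi_\beta$ has no infinite component. Otherwise, uniqueness of that component and the FKG inequality~\cite{Gr} would keep $G_\beta(z)$ bounded away from $0$, contrary to the infrared bound.

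So for $d\ge7$ we may use Theorem~\ref{T:local} to explore the components that meet a finite set of vertices, and give them independent fair signs. This terminates almost surely. It returns an exact sample of those spins from the free infinite-volume Ising measure, including at $\beta_c$. We do not claim a finite expected running time here, since at $\beta_c$ the components have infinite mean size.

\section{Conclusion}\label{S:conc}

For $d\ge5$, the zero-field Ising model and its random cluster representation can be sampled perfectly in expected linear time on every finite subgraph of $\Z^d$, up to and including the critical point. The divergence of the susceptibility slows down single-spin dynamics, but it does not raise the order of the cost of a sample.

Two features of the loop representation make this possible. Revealing whole loops leaves a ferromagnet with smaller weights, so no boundary condition ever has to be controlled. Also, the cost of the recursion is governed by the sum of squared correlations, which stays finite at $\beta_c$ when $d\ge5$. Beyond Griffiths' inequality, the only estimates on the model that the sampler needs are those in~\eqref{e:G}.

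The argument stops at $d=4$, where that sum diverges. It gives nothing for $\beta>\beta_c$, for periodic boundary conditions at $\beta_c$, or for cluster weights other than $2$. We also leave open whether the sampler can be made interruptible, which would recover the other main guarantee of the randomness recycler.

\end{document}
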